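# The staircase property beyond sparse polynomials: Learning tree hierarchies of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Boix-Adsera, Brennan, Bresler and Nagaraj showed that a high-degree monomial becomes easy to learn when its partial products also appear in the label. We prove that the same principle holds for every stable tree-structured computation on independent inputs. If each intermediate feature enters the label with a slightly perturbed coefficient, then a quadratic network, trained layer by layer on the given tree, learns the target and all of its hidden features in polynomial time. The depth is arbitrary and the label is one noisy number. No sparsity, conditioning or observability is assumed. The theorem covers probabilistic automata, linear recurrent networks, tree tensor networks and Lipschitz compositional functions. We also show that, if subexponentially secure pseudorandom generators exist, the principle fails for general circuits.

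## 1 Introduction

A deep computation can be easy to represent and very hard to learn from its final answer. Its intermediate results, however, often leave a trace in the label. The total reward of an episode, for instance, depends on every state that was visited.

Abbe et al. [1] captured this effect with the *staircase property*. They showed that layerwise training learns $x_1+x_1x_2+\dots+x_1\cdots x_k$, although the last term alone is hard. Their theorem concerns sparse polynomials, whose intermediate results are orthogonal monomials. This leaves a basic question:

> *Is the staircase a fact about monomials, or does it make general hierarchical computations learnable?*

A convincing answer should meet three requirements. (1) *General features*: the intermediate results may be correlated, redundant and far from sparse. (2) *One label*: the learner sees only their noisy sum. (3) *Any depth*: the running time is a fixed polynomial, however long the computation is. We meet all three for computations organized along a tree.

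Let $x_1,\dots,x_n$ be independent, with $n\ge2$, and fix a rooted binary tree with leaves $[n]$. We identify a node $u$ with its set of leaves and write $x_u=(x_i)_{i\in u}$. The *path*, whose internal nodes are $[2],\dots,[n]$, describes a recurrent computation. The balanced tree describes a convolutional one. For functions of $x$, $\|\cdot\|$ is the $L^2$ norm.

**Definition 1.1 (Stable hierarchy).** Let $M\ge1$. An $M$-stable hierarchy of width $w$ assigns to each node $u$ a feature vector $h_u(x_u)\in\mathbb R^w$ such that:

- **(H1)** $\mathbb E\|h_u(x)\|_2^4\le M^4$.
- **(H2)** For all nodes $z\subsetneq u$ and each coordinate $a$, there are functions $J,b$ of $x_{u\setminus z}$ with
$$h_{u,a}(x)=\langle J(x_{u\setminus z}),h_z(x_z)\rangle+b(x_{u\setminus z}),\qquad \mathbb E\|J\|_2^2\le M^2 .$$

If each $h_u$ is a bi-affine function of its two children, then $J$ is the backpropagated gradient. The definition then says only that activations and gradients do not explode. They are allowed to vanish. Nonlinear gates are included by taking $h_u$ to encode the gate's value (Section 3).

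**Hierarchies without a staircase.** The partial products of an unknown parity form a $1$-stable hierarchy of width one on the path. Learning the top feature alone therefore takes exponential time for statistical query algorithms [2], even when the tree is known.

**Hierarchies with a staircase.** Now let every feature contribute to the label. Nonzero coefficients are no longer enough, because two copies of a feature can cancel. We exclude such coincidences by a small random perturbation.

**Definition 1.2 (Smoothed staircase).** Fix a hierarchy, vectors $c_u$ with $\|c_u\|_2\le1$, and $0<\sigma\le1$. A $\sigma$-smoothed staircase is
$$g(x)=\sum_u\langle c_u+\sigma\xi_u,\;h_u(x_u)\rangle ,$$
where the $\xi_u$ are independent standard Gaussian vectors, drawn once. Given $\xi$, the samples $(x,y)$ are i.i.d. with $\mathbb E[y\mid x,\xi]=g(x)$. We assume $\mathbb E(y-g(x))^4\le M^4$.

Only the read-out is perturbed. The computation itself is worst-case.

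**Main results.**

**Theorem 1.3 (Informal statement of Theorem 2.1).** *Given the tree, a layerwise-trained quadratic network learns every $\sigma$-smoothed staircase to error $\epsilon$ in $\mathrm{poly}(n,w,M,1/\sigma,1/\epsilon)$ time and samples. Every hidden feature is then within $\epsilon$ of an affine function of the last layer.*

Some restriction on the wiring is necessary. Under a standard cryptographic assumption, Theorem 3.2 gives polynomial-size circuits that remain exponentially hard to learn when every gate enters the label with a perturbed coefficient.

### 1.1 Related Work

**Staircases.** The merged-staircase and leap theories [3, 4] treat functions of boundedly many coordinates. Ren, Wang and Lee [5] learn, at any depth, staircases in which each monomial is a product of several earlier ones. Their running time, like that of [1], is polynomial in the number of monomials. Our targets need not be close to any sparse polynomial. A counter modulo 3 is already an example.

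**Hierarchical models of data.** Compositional functions [6] and tree tensor networks [7] are standard models for the expressive power of depth. Learning guarantees for deep targets have needed more structure. Malach and Shalev-Shwartz [8] learn AND/OR trees of logarithmic depth on a matching architecture, under a local correlation condition. Allen-Zhu and Li [9] learn well-conditioned quadratic networks of depth $O(\log\log n)$ whose layers have rapidly decreasing weight in the label. Ren et al. [10] learn random hierarchy models. Daniely [11] allows any depth and any input distribution, but needs a vector of labels in which each level is a simple function of the lower ones.

**Automata and smoothed analysis.** Weighted automata can be learned with queries [12]. From random examples, spectral methods need the state to be recoverable, in a well-conditioned way, from a short window of observations [13, 14]. Sharan et al. [15] use random emissions, but also restrict the transitions. We place no such conditions on the transitions. Kalai, Samorodnitsky and Teng [16] perturb the input distribution, whereas we perturb the coefficients.

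**Techniques.** Alternating quadratic expansion with linear compression appears in [17, 18]. Lemma B.2 is a quantitative form of an observation of Flanders [19], proved by spectral averaging in the spirit of Wegner [20]. Adding noise to limit adaptivity follows [21], and Lemma C.2 uses the error recursion of the hierarchical SVD [22]. The hardness proof adapts leakage-resilient versions [23, 24] of the Goldreich–Goldwasser–Micali construction [25]. The main new ingredient is a block structure that keeps the width polynomial at every depth.

### 1.2 Organization

Section 2 describes the network, its training and the main theorem. Section 3 gives applications and the hardness result, and Section 4 discusses limitations. Full proofs are in Appendices A–D.

## 2 Layerwise training provably learns smoothed staircases

### 2.1 Architecture

The learner knows the tree. For each leaf $i$ it also has an orthonormal basis $\phi_i$ of a space $V_i$ of mean-zero functions of $x_i$, with $\dim V_i\le w$ and $h_{i,a}\in\mathbb R\oplus V_i$. Here $\mathbb R$ denotes the constant functions. For a finite alphabet with known law, $V_i$ is the space of all mean-zero functions.

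An internal node $u$ with children $l,r$ computes
$$\phi_u=Q_u\,(\phi_l,\ \phi_r,\ \phi_l\otimes\phi_r),$$
where the trained matrix $Q_u$ has orthonormal rows. By independence, the coordinates of $\phi_u$ are orthonormal and have mean zero. Let $V_u$ be their span.

For spaces $A,R$ of functions of disjoint sets of variables, write $A\cdot R\cong A\otimes R$ for the span of the products. Each layer is divided into orthogonal *blocks*, one for each node at or below $u$:
$$V_u=\bigoplus_{z\subseteq u}A^u_z\cdot R^u_z. \tag{1}$$
The *core* $A_z^u$ consists of mean-zero functions of $x_z$. The *context* $R_z^u$ consists of functions of $x_{u\setminus z}$. The coordinates of $\phi_u$ are the product bases of these blocks.

### 2.2 Loss function

For $z\subsetneq u$, let $v$ be the child of $u$ containing $z$, and let $\bar v$ be the other child. On block $z$ we fit $\rho$ product neurons to the label:
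$$\min\ \mathbb E\Big(y-\sum_{k\le\rho}\alpha_k(x)\beta_k(x)\Big)^2\quad\text{over }\ \alpha_k\in A_z^v,\ \ \beta_k\in R_z^v\cdot V_{\bar v}.$$
Let $G_z$ be the matrix of correlations $\mathbb E_x[g\alpha\beta]$, where $\alpha,\beta$ range over the orthonormal bases of these two spaces. The minimum is attained by the top $\rho$ singular pairs of $G_z$. Each $G_z$ is a rearrangement of some entries of $\Gamma_u=\mathbb E_x[g\,\phi_l\phi_r^\top]$.

### 2.3 Training

The hyperparameters are $\rho,\tau,B,N$. Let $\bar y$ be $y$ clipped to $[-B,B]$, and let $\widehat{\mathbb E}$ denote an average over $N$ fresh samples.

**Algorithm 1: TrainTree**

1. At each leaf $i$, set $A_i^i=V_i$ and $R_i^i=\mathbb R$.
2. Run TrainNode at each internal node, children before parents.
3. With $\phi=(1,\phi_{[n]})$, return $\hat g=\langle\widehat{\mathbb E}[\bar y\phi],\phi\rangle$.

**Algorithm 2: TrainNode$(u)$**

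1. Set $\hat\Gamma_u=\widehat{\mathbb E}[\bar y\,\phi_l\phi_r^\top]+\tau Z_u$, where $Z_u$ has i.i.d. standard Gaussian entries.
2. For each $z\subsetneq u$, read the estimate $\hat G_z$ from $\hat\Gamma_u$. Let $U_z\subseteq A_z^v$ and $C_z\subseteq R_z^v\cdot V_{\bar v}$ be the spans of its top $\rho$ left and right singular vectors. If there are fewer than $\rho$ singular pairs, use them all.
3. For $v\in\{l,r\}$, set $S_v=\bigoplus_{z\subseteq v}U_z\cdot R_z^v$.
4. Create one new block: $A_u^u=S_l\oplus S_r\oplus (S_l\cdot S_r)$ and $R_u^u=\mathbb R$.
5. Update the old blocks: $A_z^u=A_z^v\ominus U_z$ and $R_z^u=R_z^v\oplus C_z'$. Here $C'_z=C_z$ if $z\subseteq l$, and $C'_z$ is the orthogonal projection of $C_z$ onto $R_z^r\cdot S_l$ if $z\subseteq r$.

Steps 2–5 are linear algebra in the coordinates $(\phi_l,\phi_r,\phi_l\otimes\phi_r)$, and they determine $Q_u$. Running times count arithmetic operations, with the SVD treated as a polynomial-time primitive.

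### 2.4 Theoretical result

**Theorem 2.1.** *Let $g$ be a $\sigma$-smoothed staircase over any $M$-stable hierarchy of width $w$, and let $\epsilon,\delta\in(0,1)$. There are hyperparameters, depending only on $n,w,M,\sigma,\epsilon,\delta$, for which TrainTree uses $\mathrm{poly}(n,w,M,1/\sigma,1/\epsilon,1/\delta)$ time and samples and the following holds. With probability at least $1-\delta$ over $\xi$, the samples and the algorithm,*
$$\|\hat g-g\|\le\epsilon\qquad\text{and}\qquad \mathrm{dist}(h_{u,a},\ \mathbb R\oplus V_{[n]})\le\epsilon\ \text{ for all }u,a .$$

Theorem A.1 is more general. It allows infinite width, and it recovers the features even when an arbitrary fixed function of bounded fourth moment is added to the label.

### 2.5 Proof overview

Suppose that $V_l$ and $V_r$ contain the centered features of the children. The new parts of the features of $u$ then lie in $V_l\cdot V_r$. We must compress this space without losing any of them, although we see only one linear combination.

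**Step 1: One sum constrains all its terms.** Let $X$ be the correlation matrix of one feature on block $z$. As its coefficient varies, we observe $G_z=G'+tX$. For most $t$, the matrix $X$ nearly vanishes on $U_z^\perp\otimes C_z^\perp$. So this part of the block can be discarded. The individual features are never identified.

**Step 2: Each node has fresh randomness.** Step 1 needs the lower layers to be independent of $t$. We change a coefficient of $u$ and compensate in the coefficients of its children. This move is invisible below $u$, and the perturbation has non-negligible variance along it.

**Step 3: The width does not compound.** Applied directly, Step 1 multiplies the width by about $\rho$ at every level, which is exponential in the depth. The blocks prevent this. A core never grows after it is created, and a context gains at most $\rho$ dimensions per level. A new core is built only from the small spaces $U_z$ and the contexts. Its dimension is therefore bounded independently of the older cores.

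**Error propagation.** The discarded space at a node is nearly orthogonal to the true features, however inaccurate the lower layers are. Errors therefore add along the tree instead of multiplying.

## 3 General Hierarchical Structure

### 3.1 Automata, recurrent networks and formulas

In these examples the input alphabet has at most $w$ letters, and $h_i$ is the one-hot encoding of $x_i$.

**Probabilistic automata.** Take any automaton with $w$ states. Its transitions may be random and may depend on time. For $t\ge2$, let $h_{[t]}$ be the law of the state after reading $x_1,\dots,x_t$. The entries of $J$ are probabilities, so the hierarchy is $\sqrt w$-stable. A staircase is the expected total reward of an input word, and the label may be the total reward of one run. Theorem 2.1 therefore learns the value function from total rewards alone, without observing any state. This includes products in the symmetric group on five letters, an $\mathsf{NC}^1$-complete problem [26].

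**Linear recurrent networks.** Let $h_{[t]}=A_t(x_t)h_{[t-1]}+b_t(x_t)$, with $\|A_t(x_t)\|_{\rm op}\le1$ and $\|b_t(x_t)\|_2\le1$. This hierarchy is $n\sqrt w$-stable. The matrices may be singular or nearly so.

**Read-once formulas.** Let each node apply an arbitrary gate $[w]^2\to[w]$, and let $h_u$ be the one-hot encoding of its value. This hierarchy is $\sqrt w$-stable on any tree.

### 3.2 Lipschitz compositional functions

Let $x$ be uniform on $[0,1]^n$. Set $m_i=x_i$ and $m_u=F_u(m_l,m_r)$ for unknown maps $F_u:[0,1]^2\to[0,1]$, as in [6]. Assume that for all $z\subsetneq u$ and all $x_{u\setminus z}$, the induced map $m_z\mapsto m_u$ is $L$-Lipschitz. For $O(1)$-Lipschitz gates on a balanced tree, $L=\mathrm{poly}(n)$.

**Corollary 3.1.** *Let $\varphi_u:[0,1]\to[-1,1]$ be unknown $1$-Lipschitz functions, and let $\beta_u$ be independent Brownian motions. Then*
$$g=\sum_u(\varphi_u+\sigma\beta_u)(m_u)$$
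*is learnable to error $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,L,1/\sigma,1/\epsilon,1/\delta)$. The labels may have mean-zero noise of bounded fourth moment.*

### 3.3 General circuits

In a tree, each gate combines features of disjoint inputs. Once this restriction is removed, a staircase can be useless.

We assume that for some $\alpha\in(0,1)$ there are polynomial-size circuits $\mathsf G:\{0,1\}^k\to\{0,1\}^{4k}$ with the following property for large $k$. No circuit of size $2^{k^\alpha}$ distinguishes their output from uniform with advantage $2^{-k^\alpha}$.

**Theorem 3.2.** *Under this assumption there is a family of fan-in-two circuits on $n$ uniform bits, with $\pm1$-valued gates $h_1,\dots,h_s$, output gate $h_s$ and $s=\mathrm{poly}(n)$, for which the following holds. Let*
$$g=h_s+\sigma\sum_{v\le s}\xi_vh_v,\qquad\sigma=1/(10\sqrt s),$$
*where the $\xi_v$ and the label noise are independent standard Gaussians. For large $n$, no learner with circuit size $2^{O(n)}$ and at most $2^n/200$ samples achieves $\|\hat g-g\|\le0.1$ with probability $0.9$ on every circuit in the family.*

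The learner's size includes the cost of evaluating $\hat g$.

## 4 Limitations and societal impacts

The tree is given, as it is for a recurrent or convolutional network, and the inputs are independent. Our network is thus not regular in the sense of [1]. Theorem 2.1 does not contain the theorem of [1], which allows an unknown variable order and worst-case coefficients for monomial features.

Layers are fitted by SVD, and we prove nothing about end-to-end SGD. The perturbations must be independent across nodes, which excludes a read-out shared over time. The exponents are large and not optimized. The work is theoretical, and we foresee no direct societal impact.

## References

1. E. Abbe, E. Boix-Adsera, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. NeurIPS 2021.
2. M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
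3. E. Abbe, E. Boix-Adsera, T. Misiakiewicz. The merged-staircase property. arXiv:2202.08658.
4. E. Abbe, E. Boix-Adsera, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.
5. Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
6. H. Mhaskar, Q. Liao, T. Poggio. Learning functions: when is deep better than shallow. arXiv:1603.00988.
7. N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT 2016.
8. E. Malach, S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923.
9. Z. Allen-Zhu, Y. Li. Backward feature correction. arXiv:2001.04413.
10. Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
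11. A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.
12. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. JACM, 2000.
13. E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC 2005.
14. D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.
15. V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS 2017.
16. A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS 2009.
17. R. Livni, S. Shalev-Shwartz, O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045.
18. A. Daniely, M. Schain, G. Yehudai. RedEx: Beyond fixed representation methods via convex optimization. arXiv:2401.07606.
19. H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.
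20. F. Wegner. Bounds on the density of states in disordered systems. Z. Phys. B, 1981.
21. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
22. L. Grasedyck. Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl., 2010.
23. S. Dziembowski, K. Pietrzak. Leakage-resilient cryptography. FOCS 2008.
24. S. Faust, K. Pietrzak, J. Schipper. Practical leakage-resilient symmetric cryptography. CHES 2012.
25. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.
26. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.
27. R. Bhatia. *Matrix Analysis*. Springer, 1997.
28. D. Jetchev, K. Pietrzak. How to fake auxiliary input. TCC 2014.
29. Y.-H. Chen, K.-M. Chung, J.-J. Liao. On the complexity of simulating auxiliary input. EUROCRYPT 2018.
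30. Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. SIAM J. Comput., 2008.

## A Formal Theorem Statement

We now let $h_u$ and $J$ in Definition 1.1 take values in $\ell^2$. Define the tail
$$\theta(w)=\max_u\sum_{a>w}\|h_{u,a}\|^2,$$
which is zero for a hierarchy of width $w$. With $\xi_u$ a sequence of i.i.d. standard Gaussians, the series $\langle\xi_u,h_u\rangle$ converges in $L^2$ by (H1).

**Theorem A.1.** *Take an $M$-stable hierarchy with $h_{i,a}\in\mathbb R\oplus V_i$ for all leaves $i$ and all $a\le w$. Let $g_0$ be any fixed function with $\mathbb Eg_0^4\le(2nM)^4$, and let*
$$g=g_0+\sigma\sum_u\langle\xi_u,h_u\rangle,$$
*with samples as in Definition 1.2. For $0<\epsilon\le1$, set*
$$\kappa=\lceil100nwM/(\sigma\epsilon)\rceil,\quad\rho=\kappa^{15},\quad\tau=\kappa^{-88},\quad B=\kappa^{94},\quad N=\kappa^{538}.$$
*Then TrainTree runs in time $\kappa^{O(1)}$. If $P$ is the orthogonal projector onto $\mathbb R\oplus V_{[n]}$, then*

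*(a) $\mathbb E\|h_{u,a}-Ph_{u,a}\|^2\le\epsilon+2nM^2\theta(w)$ for all $u,a$;*

*(b) $\mathbb E\|\hat g-Pg\|^2\le\epsilon$.*

### A.1 Basic definitions

Put $W=\kappa^{81}$ and $\eta=\kappa^{-5}$. The tree has fewer than $2n$ nodes, of which fewer than $n$ are internal. We write $\|\cdot\|_*$ for the nuclear norm. Ties in the algorithm are broken by a fixed measurable rule.

Averaging over $\xi$ as well as the sample, Minkowski's inequality gives
$$(\mathbb Ey^4)^{1/4}\le2nM+2n\cdot3^{1/4}M+M\le\kappa,\qquad\text{and hence}\quad\mathbb E\|g\|^2\le\kappa^2. \tag{2}$$

The *ideal run* is TrainTree with Step 1 of TrainNode replaced by $\hat\Gamma_u=\Gamma_u+\tau Z_u$. In the ideal run, let $\mathcal E$ be the event that $\|g\|\le\kappa^2$ and $\|\tau Z_u\|_F\le\eta/2$ for every internal $u$.

The *discarded space* at an internal node is
$$D_u=\big((\mathbb R\oplus V_l)\cdot(\mathbb R\oplus V_r)\big)\ominus(\mathbb R\oplus V_u).$$
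At a leaf, $D_i$ is the orthogonal complement of $\mathbb R\oplus V_i$ among functions of $x_i$. Let $\Pi_u$ and $P_u$ be the projectors onto $D_u$ and $\mathbb R\oplus V_u$. They act on the variables $x_u$, with the other variables held fixed.

### A.2 Proof organization

Appendix B bounds the width and the loss at one node. Appendix C compares the real and ideal runs, sums the losses, and derives the learning guarantees. Appendix D proves Theorem 3.2.

## B Correctness of TrainNode: compresses without losing features

### B.1 The width stays polynomial

**Lemma B.1.** *In every run, the blocks in (1) are orthogonal, $V_l\oplus V_r\subseteq V_u$, and $1+\dim V_u\le W$. For internal $u$, the space $D_u$ is an orthogonal sum of spaces*
$$D_{u,z}\subseteq(A_z^v\ominus U_z)\cdot\big((R_z^v\cdot V_{\bar v})\ominus C_z\big),\qquad z\subsetneq u. \tag{3}$$

*Proof.* We use induction on the tree. By orthogonality of the blocks of a child $v$,
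$$V_v=S_v\oplus T_v,\qquad T_v=\bigoplus_{z\subseteq v}A_z^u\cdot R_z^v .$$
Therefore $V_l\cdot V_r=(S_l\cdot S_r)\oplus(T_l\cdot V_r)\oplus(S_l\cdot T_r)$. Expanding the last two terms gives
$$V_l\cdot V_r=(S_l\cdot S_r)\ \oplus\ \bigoplus_{z\subseteq l}A_z^u\cdot(R_z^l\cdot V_r)\ \oplus\ \bigoplus_{z\subseteq r}A_z^u\cdot(R_z^r\cdot S_l). \tag{4}$$

The spaces $\mathbb R$, $V_l$, $V_r$ and $V_l\cdot V_r$ are mutually orthogonal. Steps 4–5 keep $S_l,T_l,S_r,T_r$ and $S_l\cdot S_r$, together with the subspace $A_z^u\cdot C_z'$ of the summand indexed by $z$ in (4). They regroup these orthogonal pieces into blocks. Here $R_z^v\perp C_z'$, because functions in $C'_z$ average to zero over $x_{\bar v}$. This proves orthogonality and the inclusion.

Let $D_{u,z}$ be the rest of the summand indexed by $z$. For $z\subseteq l$, (3) holds with equality. For $z\subseteq r$, a vector of $R_z^r\cdot S_l$ that is orthogonal to the projection $C'_z$ is orthogonal to $C_z$ itself. So (3) holds again.

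A context starts with dimension one and gains at most $\rho$ dimensions at each of at most $n-1$ ancestors. Hence
$$\dim R_z^u\le n\rho,\qquad\dim S_v\le2n^2\rho^2,\qquad\dim A_u^u\le8n^4\rho^4 .$$
The last bound also holds at leaves, since $w\le\rho$. Cores only shrink, so $\dim V_u\le16n^6\rho^5<W$. ∎

### B.2 A random sum constrains each term

**Lemma B.2.** *Let $G',X$ be real matrices of the same size, and put $G(t)=G'+tX$. There is a function $q\ge0$, continuous in $(t,G',X)$, with*
$$\int_{\mathbb R}q(t)\,dt\le4\pi\eta\|X\|_*$$
*and the following property. For every $t$ and all orthogonal projectors $Q,Q'$ with $\|QG(t)\|_{\rm op}\le\eta$ and $\|G(t)Q'\|_{\rm op}\le\eta$, we have $\|QXQ'\|_F^2\le q(t)$.*

*Proof.* Write $G=G(t)$ and define
$$K_1=(I+GG^\top/\eta^2)^{1/2},\qquad K_2=(I+G^\top G/\eta^2)^{1/2},\qquad q(t)=4\|K_1^{-1}XK_2^{-1}\|_F^2 .$$
We have $\|QK_1\|_{\rm op}^2=\|QK_1^2Q\|_{\rm op}\le2$, and likewise $\|K_2Q'\|^2_{\rm op}\le2$. Thus $\|QXQ'\|_F^2\le q(t)$.

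To bound the integral, set
$$H=\frac1\eta\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\psi(t)=\operatorname{tr}(Y\arctan H).$$
Since $\|Y\|_*=2\|X\|_*$, we have $|\psi|\le\pi\|X\|_*$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. The derivative formula for matrix functions [27, Theorem V.3.3] gives
$$\eta\,\psi'(t)=\sum_{i,j}\frac{\arctan\lambda_i-\arctan\lambda_j}{\lambda_i-\lambda_j}\,Y_{ij}^2,$$
where the quotient is $1/(1+\lambda_i^2)$ if $\lambda_i=\lambda_j$. For $a>b$,
$$\arctan a-\arctan b\ \ge\ \sin(\arctan a-\arctan b)=\frac{a-b}{\sqrt{(1+a^2)(1+b^2)}} .$$
So each quotient is at least $(1+\lambda_i^2)^{-1}(1+\lambda_j^2)^{-1}$. Since $(I+H^2)^{1/2}=\mathrm{diag}(K_1,K_2)$,
$$\eta\,\psi'(t)\ge\|(I+H^2)^{-1/2}Y(I+H^2)^{-1/2}\|_F^2=q(t)/2 .$$
Integrating, and using $|\psi|\le\pi\|X\|_*$, proves the lemma. ∎

### B.3 Each node has fresh randomness

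**Lemma B.3.** *Fix an internal node $u$ and a coordinate $a$. We can write $g=g'+tf$, with $f$ deterministic, so that:*

1. *$t$ is independent of $g'$ and has density at most $M/\sigma$;*
2. *$f$ is orthogonal to every mean-zero function of $x_l$ alone or of $x_r$ alone;*
3. *$f-h_{u,a}$ is a function of $x_l$ plus a function of $x_r$.*

*Proof.* Averaging (H2) gives $\mathbb E[h_{u,a}\mid x_l]=\langle j_l,h_l\rangle+\text{const}$, where $j_l=\mathbb EJ$ satisfies $\|j_l\|_2\le M$. Define $j_r$ in the same way, and put
$$f=h_{u,a}-\langle j_l,h_l\rangle-\langle j_r,h_r\rangle .$$
Item 3 is immediate. Item 2 holds because $\mathbb E[f\mid x_l]$ and $\mathbb E[f\mid x_r]$ are constant.

Let $d$ be the vector, indexed like $\xi$, with $d_u=e_a$, $d_l=-j_l$, $d_r=-j_r$ and zeros elsewhere. Then $f=\sum_z\langle d_z,h_z\rangle$ and $1\le\|d\|_2^2\le3M^2$.

Set $t=\sigma\langle\xi,d\rangle/\|d\|_2^2$ and $g'=g-tf$. The pair $(t,g')$ is jointly Gaussian, $t$ has mean zero, and
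$$\mathbb E_\xi[tg]=\sigma^2f/\|d\|_2^2=\mathbb E[t^2]\,f .$$
So $t$ and $g'$ are uncorrelated, hence independent. The density of $t$ is at most $\|d\|_2/(\sigma\sqrt{2\pi})\le M/\sigma$. ∎

### B.4 The discarded space misses the features

**Lemma B.4.** *In the ideal run, for every internal $u$ and every $a$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\Pi_uh_{u,a}\|^2\big]\le8\pi nM^3\eta/\sigma .$$

*Proof.* Write $g=g'+tf$ as in Lemma B.3. Condition on $g'$ and on the noise matrices of the nodes strictly below $u$. These nodes correlate $g$ only with mean-zero functions of $x_l$ alone or of $x_r$ alone. By item 2 and induction up the tree, their outputs do not depend on $t$. The blocks of $V_l$ and $V_r$ are therefore fixed by the conditioning, while $t$ still has density at most $M/\sigma$.

For $z\subsetneq u$, let $X_z$ and $G_z'$ be the correlation matrices of $h_{u,a}$ and $g'$ on block $z$. By item 3, $f-h_{u,a}$ is orthogonal to $V_l\cdot V_r$. Hence $G_z=G'_z+tX_z$.

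We next bound $\|X_z\|_*$. A basis function $\alpha$ of $A_z^v$ has mean zero, so (H2) gives
$$X_z[\alpha,\beta]=\sum_k\mathbb E[h_{z,k}\alpha]\;\mathbb E[J_k\beta].$$
This writes $X_z$ as a product of two matrices. By Bessel's inequality, each has Frobenius norm at most $M$. Thus $\|X_z\|_*\le M^2$.

Let $Q,Q'$ project onto the complements of $U_z,C_z$ within $A_z^v$ and $R_z^v\cdot V_{\bar v}$. On $\mathcal E$, Bessel's inequality gives $\|\hat G_z\|_F\le\kappa^2+1$. Every omitted singular value is then at most $(\kappa^2+1)/\sqrt\rho\le\eta/2$. Since also $\|\hat G_z-G_z\|_F\le\eta/2$, we obtain
$$\|QG_z\|_{\rm op}\le\eta,\qquad\|G_zQ'\|_{\rm op}\le\eta .$$

Let $q_z$ be the function from Lemma B.2 for $(G'_z,X_z)$. By (3), on $\mathcal E$,
$$\|\Pi_uh_{u,a}\|^2\le\sum_{z\subsetneq u}q_z(t).$$
There are fewer than $2n$ terms, each with conditional expectation at most $(M/\sigma)\cdot4\pi\eta M^2$. ∎

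## C Correctness of TrainTree (proof of Theorem A.1)

### C.1 The real run follows the ideal run

**Lemma C.1.** *Part (b) of Theorem A.1 holds. Moreover, the real and ideal runs can be coupled, with the same $\xi$, so that they build the same layers with probability at least $1-\kappa^{-2}$.*

*Proof.* Condition on $\xi$ and on the past. Let $\Phi$ be any vector of at most $W^2$ orthonormal functions, and consider the estimate $\widehat{\mathbb E}[\bar y\Phi]$ of $\mathbb E_x[g\Phi]$.

Its total variance is at most $W^2B^2/N=B^{-2}$. By Bessel's inequality and $|y-\bar y|\le y^2/B$, its squared bias is at most $\mathbb E[y^4\mid\xi]/B^2$. Averaging over $\xi$ and using (2),
$$\mathbb E\big\|\widehat{\mathbb E}[\bar y\Phi]-\mathbb E_x[g\Phi]\big\|_2^2\le(\kappa^4+1)/B^2\le2\kappa^{-8}\tau^2. \tag{5}$$
Taking $\Phi=(1,\phi_{[n]})$ proves (b).

Two Gaussians with covariance $\tau^2I$ and means $m,m'$ have total variation distance at most $\|m-m'\|_2/(2\tau)$. As long as the runs agree, couple their next matrices $\hat\Gamma_u$ optimally. By (5) with $\Phi=\phi_l\otimes\phi_r$, the first disagreement occurs at a given node with probability at most $\kappa^{-4}$. A union bound over the nodes finishes the proof. ∎

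### C.2 Errors add along the tree

**Lemma C.2.** *In every run, for all $u,a$,*
$$\|h_{u,a}-Ph_{u,a}\|^2\le M^2\sum_{z\subseteq u}\sum_k\|\Pi_zh_{z,k}\|^2 .$$

*Proof.* The projectors $P_l,P_r$ commute, and $P_lP_r=P_u+\Pi_u$. Hence
$$I-P_u\preceq(I-P_l)+(I-P_r)+\Pi_u .$$
At a leaf, $I-P_i=\Pi_i$. By induction, $I-P_u\preceq\sum_{z\subseteq u}\Pi_z$. Since $V_u\subseteq V_{[n]}$,
$$\|h_{u,a}-Ph_{u,a}\|^2\le\|(I-P_u)h_{u,a}\|^2\le\sum_{z\subseteq u}\|\Pi_zh_{u,a}\|^2 .$$

The projector $\Pi_z$ kills functions that do not depend on $x_z$. For $z\subsetneq u$, (H2) therefore gives $\Pi_zh_{u,a}=\langle J,\Pi_zh_z\rangle$. By Cauchy–Schwarz and independence, its squared norm is at most $M^2\sum_k\|\Pi_zh_{z,k}\|^2$. For $z=u$, the same bound holds because $M\ge1$. ∎

### C.3 Proof of Theorem A.1

The running time follows from Lemma B.1, and (b) is part of Lemma C.1. By (2) and Markov's inequality,
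$$\Pr[\mathcal E^c]\le\kappa^{-2}+4n\tau^2W^2/\eta^2\le2\kappa^{-2}.$$
The squared error in (a) never exceeds $M^2$. So the failure of $\mathcal E$ or of the coupling contributes at most $3M^2\kappa^{-2}\le\epsilon/2$.

Otherwise, apply Lemma C.2 to the ideal run. The terms with $k>w$ contribute at most $2nM^2\theta(w)$. The terms with $k\le w$ vanish at leaves. At internal nodes, Lemma B.4 bounds their expected total by
$$M^2\cdot nw\cdot8\pi nM^3\eta/\sigma\le\epsilon/2 .$$
Adding these contributions proves (a). ∎

### C.4 Proofs of Theorem 2.1 and Corollary 3.1

Apply Theorem A.1 with accuracy $\epsilon'$ to $g_0=\text{const}+\sum_u\langle c_u,h_u\rangle$, where $\|c_u\|_2\le1$. We claim that for every $1\le k\le w$,
$$\mathbb E\|\hat g-g\|\le\sqrt{\epsilon'}+3n\sqrt{\theta(k)}+3nk\sqrt{\epsilon'+2nM^2\theta(w)}. \tag{6}$$

The first term bounds $\mathbb E\|\hat g-Pg\|$. To bound $\mathbb E\|g-Pg\|$, split each feature vector after coordinate $k$. The tail at one node has expected squared norm at most $2\theta(k)$, which gives the second term. The remaining coefficients have expected sum of squares at most $2n(1+k)\le4nk$, and they multiply at most $2nk$ features. Cauchy–Schwarz and (a) give the third term.

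*Proof of Theorem 2.1.* Here $\theta(w)=0$, and $\mathbb Eg_0^4\le(2nM)^4$ by (H1). Take $k=w$ and $\epsilon'=(\epsilon\delta/(8nw))^2$. Then (6) is at most $\epsilon\delta/2$. Markov's inequality, applied to (6) and to the sum of (a) over all features, proves both claims. ∎

*Proof of Corollary 3.1.* The functions $e_a(m)=\sqrt2\sin(\pi am)$, $a\ge1$, form an orthonormal basis of $L^2[0,1]$. Define
$$\chi_a(m)=\int_0^me_a=\frac{\sqrt2\,(1-\cos\pi am)}{\pi a},\qquad h_u=\chi(m_u).$$
Parseval's identity gives $\langle\chi(m),\chi(m')\rangle=\min(m,m')$. Thus $\|h_u(x)\|_2\le1$, and $m\mapsto\langle\xi_u,\chi(m)\rangle$ is a Brownian motion.

Parseval's identity also shows that every Lipschitz function $\varphi$ equals $\varphi(0)+\langle c,\chi\rangle$, with $\|c\|_2=\|\varphi'\|_{L^2}\le\mathrm{Lip}(\varphi)$. Applied to $\varphi_u$, this puts $g_0=\sum_u\varphi_u(m_u)$ in the required form, and $|g_0|\le2n$. Applied to the $\sqrt2L$-Lipschitz map $m_z\mapsto\chi_a(m_u)$, it gives (H2). So we may take $M=O(1+L)$.

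Let $V_i$ be spanned by $\sqrt2\cos(\pi ax_i)$ for $1\le a\le w$. The tails satisfy $\theta(k)\le\sum_{a>k}8/(\pi a)^2\le1/k$. In (6), take
$$k=\lceil(9n/(\epsilon\delta))^2\rceil,\qquad\epsilon'=(\epsilon\delta/(18nk))^2,\qquad w=\lceil2nM^2/\epsilon'\rceil .$$
Each term is then at most $\epsilon\delta/3$, and Markov's inequality completes the proof. ∎

## D Hardness for general circuits (proof of Theorem 3.2)

Call two random variables $(S,\gamma)$-*close* if no circuit of size $S$ distinguishes them with advantage greater than $\gamma$. We use two published facts. In both, $\Lambda$ is a $\lambda$-bit random variable with arbitrary dependence on the variables other than $H$.

**Leakage simulation [28, 29].** For all $(Y,\Lambda)$, $S$ and $\gamma$, there is a randomized circuit $\mathsf{Sim}$ of size $S\cdot(2^\lambda/\gamma)^{O(1)}$ such that $(Y,\Lambda)$ and $(Y,\mathsf{Sim}(Y))$ are $(S,\gamma)$-close.

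**Leftover hashing [30].** Let $U\in\mathbb F_2^{2k}$ be uniform and independent of $Y$. Let $H\in\mathbb F_2^{k\times2k}$ be uniform and independent of $(Y,U,\Lambda)$. Then $(Y,\Lambda,H,HU)$ is within total variation distance $2^{-(k-\lambda)/2}$ of $(Y,\Lambda,H,U')$, where $U'$ is independent and uniform.

### D.1 The circuits

Let $k=\lceil n^{3/\alpha}\rceil$. Draw a uniform key $K_0\in\mathbb F_2^{2k}$ and independent uniform matrices $H_1,\dots,H_n\in\mathbb F_2^{k\times2k}$.

Stage $j$ computes $\mathsf G(H_jK_{j-1})$ and uses $x_j$ to select one half as $K_j$. Call the other half $O_j$. The output gate $h_s$ is the first bit of $K_n$.

The bits of $H_j$ are constant gates of stage $j$, and the bits of $K_0$ are constant gates of stage 1. So the wiring is fixed, and $s=\mathrm{poly}(n)$. The contribution of stage $j$ to $\sigma\sum_v\xi_vh_v$ depends only on $\xi,H_j,K_{j-1}$ and $x_j$.

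Suppose that a learner as in the theorem exists. When it succeeds,
$$\Pr_x[\operatorname{sign}\hat g\ne h_s]\le\|\hat g-h_s\|^2\le0.02+2\|g-h_s\|^2 .$$
Since $\mathbb E\|g-h_s\|^2=\sigma^2s=0.01$, it mispredicts $h_s$ at a random point with overall probability at most $0.14$.

By Markov's inequality, this probability is at most $0.28$ for at least half of all $\xi$. Also $\Pr[\|\xi\|_1>4s]\le1/4$. We can therefore fix $\xi$ with $\|\xi\|_1\le4s$, and a test point $x^*$, such that the learner predicts $h_s(x^*)$ with probability at least $0.72$. This probability is over the circuit and the training run.

### D.2 The last key stays hidden

From now on, $K_j$ and $O_j$ are the values computed on $x^*$. Let $\Lambda_j$ record the contribution of stage $j$, with incoming key $K_{j-1}$, for both values of $x_j$. Round both numbers to multiples of $4^{-n}$. Then $\Lambda_j$ has $\lambda=O(n)$ bits. Put
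$$Y_j=\big((H_i,O_i)_{i\le j},\ (\Lambda_i)_{i<j}\big).$$

**Claim D.1.** *There is a constant $C$ such that, for large $n$ and each $j\le n$, the pair $(Y_j,K_j)$ is $(2^{n^3-Cjn},\,3j2^{-n})$-close to some $(\tilde Y_j,U)$, where $U$ is uniform and independent of $\tilde Y_j$.*

*Proof.* For $j=1$, apply leftover hashing to $H_1K_0$, and then the security of $\mathsf G$.

Assume the claim for $j$, and let $S=2^{n^3-C(j+1)n}$. Apply leakage simulation to $((Y_j,K_j),\Lambda_j)$, with size $2S$ and advantage $2^{-n}$. The simulator has size $S\cdot2^{O(n)}$. For large $C$, the simulator and a distinguisher of size $2S$ together have size at most $2^{n^3-Cjn}$. Hence
$$(Y_j,K_j,\Lambda_j)\quad\text{is }(2S,(3j+1)2^{-n})\text{-close to}\quad(\tilde Y_j,\,U,\,\mathsf{Sim}(\tilde Y_j,U)).$$

On both sides, draw an independent $H_{j+1}$, apply stage $j+1$ to the key, and erase the old key. This costs $\mathrm{poly}(n)\le S$ gates. The left side becomes $(Y_{j+1},K_{j+1})$.

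On the right side, leftover hashing replaces $H_{j+1}U$ by an independent uniform seed. The security of $\mathsf G$ then replaces both output halves by independent uniform strings. Each replacement costs at most $2^{-n}$ in advantage, which proves the claim for $j+1$. ∎

### D.3 Simulating the samples

With probability at least $0.99$, none of the at most $2^n/200$ training inputs agrees with $x^*$ in its first $n-1$ bits.

Consider an input that first differs from $x^*$ at position $j\le n-1$. The contributions of its first $j$ stages are recorded in $\Lambda_1,\dots,\Lambda_j$. Its later stages, including the output gate, can be computed from $O_j$ and $H_{j+1},\dots,H_n$. So from $Y_n$ we can compute $g$ at this input to within $O(n4^{-n})$. After Gaussian label noise is added, these errors change the law of the whole training set by $o(1)$ in total variation.

A circuit of size $2^{O(n)}$ can thus simulate the learner from $Y_n$. It predicts the first bit of $K_n$ with probability at least $0.71-o(1)$. By Claim D.1, this probability is at most $1/2+3n2^{-n}$, a contradiction. ∎
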